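# The Optimal Gradient Complexity of Nonconvex Multi-objective Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple gradient descent algorithm (MGDA) finds an approximately Pareto stationary point at which none of the $M$ objectives is worse than at the start. It evaluates all $M$ gradients at every step, as do its standard stochastic variants. We determine how many gradient evaluations this task requires, up to logarithmic factors, for every number of objectives and every noise level. For $L$-smooth nonconvex objectives with initial gap $\Delta$ and gradient variance $\sigma^2$, the answer is

$$
\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{M\sigma^2}{\epsilon^2}+\frac{\sqrt M\,L\Delta}{\epsilon^2}+M\Big(\frac{L\Delta}{\epsilon^2}\Big)^{2/3}.
$$

Under mean-squared smoothness the first term becomes $L\Delta\sigma/\epsilon^3$ and the others are unchanged. Our algorithm needs neither bounded gradients nor bounded function values, and the lower bounds hold for all randomized algorithms. With exact gradients the complexity is $\sqrt M\epsilon^{-2}+M\epsilon^{-4/3}$, a polynomial improvement over MGDA. We also show that MGDA is optimal among deterministic gradient methods, and that requiring a path along which no objective ever increases costs a full factor of $M$.

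## 1 Introduction

Training one model for several tasks or criteria leads to the multi-objective optimization (MOO) problem

$$
\min_{x\in\mathbb R^d}F(x):=\big(f_1(x),\dots,f_M(x)\big),\qquad M\ge2, \tag{1}
$$

where the objectives are smooth, possibly nonconvex, and accessed through exact or stochastic gradients. The classical method is MGDA (Fliege and Svaiter, 2000; Désidéri, 2012). It approaches Pareto stationarity, and it improves every objective on the way. The second property is the reason to use a multi-objective method. Minimizing $f_1$ alone also gives a Pareto stationary point, but it may ruin the other objectives.

With noisy gradients the MGDA direction is biased. Liu and Vicente (2021) controlled the bias with growing batches. Fernando et al. (2022) introduced MoCo, which keeps a running estimate of every gradient and converges in the nonconvex setting. The dependence on the accuracy $\epsilon$ now matches single-objective rates (Fernando et al., 2024; Chen, 2026). However, these methods evaluate all $M$ gradients in each iteration. To our knowledge, the cheaper methods discussed in Section 4 carry no guarantee that every objective improves, and no lower bound says whether the factor $M$ is needed. We therefore ask:

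> *How many gradient evaluations are necessary and sufficient to reach Pareto stationarity without sacrificing any objective?*

| Gradient oracle | Earlier bounds for MGDA and its variants | Optimal (Theorems 1 and 2) | Optimal with a monotone path (Theorem 3) |
|---|---|---|---|
| Exact | $M\epsilon^{-2}$ (Fliege et al., 2019) | $\sqrt M\epsilon^{-2}+M\epsilon^{-4/3}$ | $M\epsilon^{-2}$ |
| Mean-squared smooth | $M^c\epsilon^{-3}$ (Fernando et al., 2024; Chen, 2026) | $\epsilon^{-3}+M\epsilon^{-2}$ | $M\epsilon^{-3}$ |
| Bounded variance | $M^c\epsilon^{-4}$ (Fernando et al., 2022; Chen, 2026) | $\epsilon^{-4}+M\epsilon^{-2}$ | $M\epsilon^{-4}$ |

*Table 1. Gradient evaluations, summed over objectives, needed to bring the unsquared stationarity measure below $\epsilon$. Logarithms and the dependence on $L,\Delta,\sigma$ are omitted. The exponent $c\ge1$ depends on the analysis.*

**Our contributions.**

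- **C1) (An optimal algorithm.)** We estimate one weighted gradient accurately and the $M$ individual gradients only coarsely. A new direction subproblem uses the coarse estimates to limit how much any objective can gain or lose in one step, however large its gradient is. Multiplicative weights then turn weighted progress into progress on every objective.
- **C2) (Matching lower bounds.)** Each of the four terms in our bound is necessary. The term $M\epsilon^{-4/3}$ arises because protecting $M$ objectives is as hard as computing $\lfloor M/2\rfloor$ integrals.
- **C3) (When the factor $M$ is necessary.)** Deterministic gradient methods must pay $M$ times the single-objective cost. So must methods that produce a monotone path.

**Organization.** Section 2 defines the problem. Section 3 gives the algorithm and the theorems. Section 4 reviews earlier work and Section 5 concludes. All proofs are in the appendices.

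## 2 Background

### 2.1 Pareto stationarity and Pareto improvement

Let $\mathcal S_M$ be the probability simplex, with vertices $e_1,\dots,e_M$, and write $\nabla F(x)\lambda=\sum_m\lambda_m\nabla f_m(x)$. The Pareto stationarity measure is

$$
\mathcal P(x):=\min_{\lambda\in\mathcal S_M}\|\nabla F(x)\lambda\|.
$$

Given a starting point $x_0$, we call $x$ an **$\epsilon$-solution** if

$$
\mathcal P(x)\le\epsilon\qquad\text{and}\qquad f_m(x)\le f_m(x_0)\ \text{ for all } m .
$$

**Assumption 1.** Each $\nabla f_m$ is $L$-Lipschitz, and $\min_m\{f_m(x_0)-f_m(x)\}\le\Delta$ for all $x$.

Thus $\Delta$ bounds the improvement available to all objectives at once, which is the merit function of Tanabe et al. (2024). It suffices that one objective, or one convex combination of the objectives, starts within $\Delta$ of its infimum.

### 2.2 Multiple gradient descent

If $d$ is the point of smallest norm in the convex hull of $y_1,\dots,y_M$, then

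$$
\langle y_m,d\rangle\ge\|d\|^2\quad\text{for all } m. \tag{2}
$$

Take $y_m=\nabla f_m(x)$. If $\mathcal P(x)>\epsilon$, a step of length $\epsilon/L$ along $-d$ lowers every objective by at least $\epsilon^2/(2L)$. So MGDA finds an $\epsilon$-solution in $O(L\Delta/\epsilon^2)$ steps, each using $M$ exact gradients.

### 2.3 The stochastic gradient oracle

A **query** names one objective $m$ and two points $x,x'$. It returns $g_m(x,\xi)$ and $g_m(x',\xi)$ for a fresh sample $\xi$. The second point permits variance reduction. Write $G_m(x)=\mathbb E\,g_m(x,\xi)$.

**Assumption 2.** For all $m$ and $x$, $\ \|G_m(x)-\nabla f_m(x)\|\le\epsilon/10$ and $\mathbb E\|g_m(x,\xi)-G_m(x)\|^2\le\sigma^2$.

**Assumption 3** (optional mean-squared smoothness)**.** For all $m,x,x'$, $\ \mathbb E\|g_m(x,\xi)-g_m(x',\xi)\|^2\le L^2\|x-x'\|^2$.

We allow a small bias because it occurs for nested objectives, as in Fernando et al. (2022). Our lower bounds use unbiased oracles. Algorithms know $L,\Delta,\sigma,\epsilon$, and the dimension is unrestricted. Throughout,

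$$
T:=\frac{L\Delta}{\epsilon^2}\ge1,\qquad B:=1+\frac{\sigma^2}{\epsilon^2},\qquad 
\kappa:=\begin{cases}1&\text{under Assumptions 1–2,}\\ 1/2&\text{under Assumptions 1–3.}\end{cases}
$$

The single-objective complexity is $\Theta(B+B^\kappa T)$ (Arjevani et al., 2023). We show that the complexity of finding an $\epsilon$-solution is, up to logarithms,

$$
\mathsf N:=B^\kappa T+MB+\sqrt M\,T+MT^{2/3}. \tag{3}
$$

## 3 Multi-objective Descent With Coarse and Fine Tracking

To describe the algorithm, replace each $f_m(x)$ by $(L/\gamma^2)f_m(\gamma x/L)$ with $\gamma=\epsilon/10$. In the new units,

$$
L=1,\qquad \epsilon=10,\qquad \Delta=100T,\qquad \sigma^2\le100B,
$$

and the oracle bias is at most $1$. We use these units in Sections 3.1–3.2 and Appendices A–B. For a failure probability $\delta\in(0,1)$, put $\Lambda=\lceil2\ln(900MT/\delta)\rceil$.

### 3.1 Tracking a gradient along a path

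One procedure supplies both the coarse and the fine estimates.

**Lemma 1.** *Let $\lambda\in\mathcal S_M$ have $S$ nonzero entries. Let $r\ge1$, $b=\sigma^2/r^2$ and $n\le2^{\Lambda-1}$. Suppose points $z_0,\dots,z_{n-1}$ arrive one at a time, possibly adaptively, with $\|z_{i+1}-z_i\|\le r$. There is a procedure $\mathrm{Track}(\lambda,r)$ that outputs $v_i$ on receiving $z_i$ and makes*

$$
O\Big(\Lambda^3\big[S+b+n(\sqrt S+b^\kappa)\big]\Big)
$$

*queries in total. With probability at least $1-ne^{-\Lambda}$, it has $\|v_i-\nabla F(z_i)\lambda\|\le r+1$ for all $i$.*

### 3.2 The algorithmic framework

Fix weights $\lambda$ and an integer $R\ge1$. At the iterate $x_k$ we keep a fine estimate $v_k$ and coarse estimates $y_{k,m}$ such that

$$
\|v_k-\nabla F(x_k)\lambda\|\le2,\qquad \|y_{k,m}-\nabla f_m(x)\|\le3R\quad\text{whenever }\|x-x_k\|\le1. \tag{4}
$$

The coarse estimates need refreshing only once every $R$ steps. For large $R$ they cannot identify a common descent direction, but they can still serve as a safeguard. Define the penalties

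$$
\pi_{k,m}(u):=\max\{0,\,-\langle y_{k,m},u\rangle-3R-10\},
$$

and let $u_k$ solve the convex problem

$$
\min_{\|u\|\le1}\ \langle v_k,u\rangle+\sum_m\lambda_m\pi_{k,m}(u)\qquad\text{s.t.}\quad\langle y_{k,m},u\rangle\le3R\ \text{ for all } m. \tag{5}
$$

The constraints stop any objective from rising quickly. The penalties stop an objective with a huge gradient from supplying all the weighted progress. For the step $x_{k+1}=x_k+u_k$, define the *charge* of objective $m$ by

$$
c_{k,m}:=f_m(x_{k+1})-f_m(x_k)+\pi_{k,m}(u_k).
$$

The charge is an upper bound on the true change in $f_m$.

**Lemma 2.** *Suppose (4) holds. If the value of (5) exceeds $-8$, then $\mathcal P(x_k)\le10$. Otherwise $\sum_m\lambda_mc_{k,m}\le-5$, and for all $m$ and all $x$ on the segment $[x_k,x_{k+1}]$,*

$$
\langle\nabla f_m(x),u_k\rangle\le6R,\qquad \big|\langle\nabla f_m(x),u_k\rangle+\pi_{k,m}(u_k)\big|\le16R .
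$$

So the charges have size $O(R)$ even when the gradients are unbounded. This lets us learn the weights from noisy estimates of the charges. Let $\psi(t)=1+t+t^2/2$, which is always positive. Starting from uniform $\lambda_1$, we update

$$
\lambda_{i+1,m}\ \propto\ \lambda_{i,m}\,\psi(\hat c_{i,m}/V). \tag{6}
$$

**Lemma 3.** *Let $(\mathcal G_i)$ be a filtration. Let $\bar c_i\in\mathbb R^M$ be $\mathcal G_i$-measurable and let $\hat c_i\in\mathbb R^M$ be $\mathcal G_{i+1}$-measurable. Suppose*

$$
\big|\mathbb E[\hat c_{i,m}\mid\mathcal G_i]-\bar c_{i,m}\big|\le1,\qquad \mathbb E[\hat c_{i,m}^2\mid\mathcal G_i]\le V .
$$

*Then, with probability at least $1-2Me^{-\Lambda/2}$, for all $n$ and $m$,*

$$
\sum_{i\le n}\bar c_{i,m}\le\sum_{i\le n}\langle\lambda_i,\bar c_i\rangle+3n+V\Lambda .
$$

An objective may rise temporarily while the weights are being learned. We pay for this with improvement already achieved. A short warm-up creates a margin below $F(x_0)$, and each later phase doubles that margin.

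---

**Algorithm 1: Coarse–fine multi-objective descent**

*Warm-up.* Start $\mathrm{Track}(e_m,1)$ for every $m$. For $k=0,\dots,120\Lambda-1$, let $d_k$ be the point of smallest norm in the convex hull of their outputs at $x_k$. If $\|d_k\|\le8$, **return** $x_k$. Otherwise set $x_{k+1}=x_k-d_k/\|d_k\|$.

*Phases.* For $H=1,2,4,\dots$, as long as $600\Lambda H\le\Delta$, set

$$
R=\big\lfloor\min\{\sqrt M,H^{1/3}\}\big\rfloor,\qquad Q=\lfloor H/R^2\rfloor,\qquad V=300R^2 .
$$

Reset the weights to uniform and perform rounds $i=1,\dots,3V\Lambda$:

1. Start a new $\mathrm{Track}(\lambda_i,1)$, which receives every iterate and outputs $v_k$. For each $m$, start a new $\mathrm{Track}(e_m,R)$, which receives the round's first iterate and every $R$-th iterate after it. Its latest output is $y_{k,m}$.
2. Repeat $Q$ times: solve (5) with $\lambda=\lambda_i$. If its value exceeds $-8$, **return** $x_k$. Otherwise set $x_{k+1}=x_k+u_k$ and increase $k$.
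3. Draw one step $j$ of this round uniformly, and draw $\tilde x$ uniformly from $[x_j,x_{j+1}]$. For each $m$, let $\bar g_m$ be the average of $1+\lfloor\sigma^2/R^2\rfloor$ fresh samples $g_m(\tilde x,\xi)$. Apply (6) with $\hat c_{i,m}=\langle\bar g_m,u_j\rangle+\pi_{j,m}(u_j)$.

If all phases finish, **return** $x_0$.

---

### 3.3 A unified complexity result

**Theorem 1.** *For either value of $\kappa$, Algorithm 1 makes $O(\Lambda^5\mathsf N)$ queries, where the implied constant is absolute. With probability at least $1-\delta$, it returns an $\epsilon$-solution and all its iterates satisfy*

$$
f_m(x_k)\le f_m(x_0)-\frac{k\,\epsilon^2}{700L}\qquad\text{for all } m .
$$

Up to a constant, this is the cumulative decrease guaranteed by exact MGDA. The query count cannot be improved except for logarithms.

**Theorem 2.** *There are absolute constants $c,T_0>0$ such that the following holds for all $M\ge2$, $\sigma\ge0$, $T\ge T_0$ and either value of $\kappa$. If a randomized algorithm makes at most $N$ queries and returns an $\epsilon$-solution with probability at least $2/3$ on every instance, then $N\ge c\,\mathsf N$.*

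**Remark 1** (Origin of the exponents)**.** Take $\sigma=0$ and ignore logarithms. The fine estimate costs $\sqrt M$ queries per step, and the coarse estimates cost $M/R$. Learning the weights takes $R^2$ rounds of at least $R$ steps each, which restricts $R$ to about $T^{1/3}$. The resulting speed-up over MGDA is $\min\{\sqrt M,T^{1/3}\}$.

**Remark 2** (Function values)**.** For $T\ge M^{3/2}$ the term $\sqrt M\,T$ dominates the noiseless bound. In that range, the lower bound in Appendix C.3 holds even if queries also return exact function values. The complexity is then $\widetilde\Theta(\sqrt M\,T)$ with or without them.

### 3.4 Complexity under stronger requirements

Algorithm 1 differs from MGDA in two ways: it lets objectives rise temporarily, and it is randomized. Both are needed. A *monotone path* is a continuous curve from $x_0$ to a point with $\mathcal P\le\epsilon$ along which every objective is nonincreasing.

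**Theorem 3.** *Let $M\ge2$ and $T\ge T_0$.*

*(a) The query complexity of returning a monotone path with probability $2/3$ is $M(B+B^\kappa T)$, up to a factor $O(\log^3(MT))$.*

*(b) With exact gradients, the deterministic query complexity of finding an $\epsilon$-solution is $\Theta(MT)$.*

## 4 Related work

**Gradient-based MOO.** The bias of stochastic MGDA has been treated by larger batches (Liu and Vicente, 2021), gradient tracking (Fernando et al., 2022), double sampling (Chen et al., 2023; Xiao et al., 2023), variance reduction (Fernando et al., 2024) and per-objective batch sizes (Yang, 2026). Chen (2026) sharpened the analyses of several of these methods to single-objective rates in $\epsilon$.

Other methods reduce the cost of an iteration. FAMO updates weights from observed changes in the losses (Liu et al., 2023). SDMGrad has a variant that samples objectives (Xiao et al., 2023), and PSMGD recomputes weights periodically (Xu et al., 2025). The nonconvex guarantees of the last two concern stationarity alone and assume bounded gradients.

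**Many losses in convex problems.** Savings in the number of losses are known for minimizing a maximum of convex functions (Carmon et al., 2021) and for multi-distribution learning (Haghtalab et al., 2022). Our use of sampling and reweighting follows that line of work.

**Lower bounds.** Sampaio (2025) transfers scalar lower bounds to MOO. The term $B^\kappa T$ in (3) is the single-objective bound of Arjevani et al. (2023). The term $\sqrt M\,T$ rests on a reduction from finite sums with individually smooth components, for which the tight bound is due to Peng et al. (2026). For completeness, Appendix C.3 derives both scalar bounds from one construction. It combines the chain and soft projection of Carmon et al. (2020), the localized noise of Arjevani et al., and Peng et al.'s idea of spreading a hidden direction over all components. Appendix C.2 embeds Bakhvalov's (1959) quadrature argument in a multi-objective problem.

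**Algorithmic tools.** Lemma 1 combines recursive gradient estimation (Fang et al., 2018), a binary-tree schedule (Asi et al., 2021) and robust mean estimation (Hsu and Sabato, 2016). Lemma 3 is multiplicative weights (Arora et al., 2012) with Catoni's (2012) function $\psi$. Estimating a change in value from the gradient at a random point of a segment follows Cutkosky et al. (2023).

## 5 Conclusions

We determined, up to logarithms, the gradient complexity of reaching Pareto stationarity without worsening any objective. It is the single-objective complexity plus $MB+\sqrt M\,T+MT^{2/3}$, with or without mean-squared smoothness.

Our results count gradient queries only. Algorithm 1 uses batches that depend on $\epsilon$ and solves a convex problem with $M$ constraints at each step, and we have not tested it empirically. The hard instances for the last two terms have large gradients, so a Lipschitz bound might reduce those terms. We also leave open whether function values reduce the term $MT^{2/3}$.

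## Appendix A. Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

**Robust estimation.** Suppose $\mathbb E\|Z-\mu\|^2\le a^2/36$. Draw $8\Lambda$ independent copies of $Z$. Output a copy that lies within $2a/3$ of more than half of the copies, or any copy if there is none.

By Markov's inequality, each copy is within $a/3$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, more than half are, with probability at least $1-e^{-\Lambda}$. In that case these good copies qualify, and every qualifying copy is within $2a/3$ of a good one. The output is then within $a$ of $\mu$. We always take $a=r/\Lambda$.

**The procedure.** Write $G_\lambda=\sum_m\lambda_mG_m$. Let $P$ be the power of two with $\sqrt{S+b}\le P<2\sqrt{S+b}$.

If $P$ divides $i$, let $v_i$ be a robust estimate of $G_\lambda(z_i)$. To form one copy of $Z$, average $\lceil\nu\lambda_m\rceil$ samples for each $m$ in the support of $\lambda$, and combine the averages with weights $\lambda_m$. This has variance at most $\sigma^2/\nu$ and costs at most $\nu+S$ queries. With $\nu=36\Lambda^2(1+b)$, the robust estimate costs $O(\Lambda^3(S+b))$.

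Otherwise, let $h<P$ be the largest power of two dividing $i$. Let $v_i$ be $v_{i-h}$ plus a robust estimate of $G_\lambda(z_i)-G_\lambda(z_{i-h})$. With $m\sim\lambda$, the vector $g_m(z_i,\xi)-g_m(z_{i-h},\xi)$ is unbiased for this difference. Its second moment is at most $r^2h^2$ under Assumption 3, and in general at most

$$
(2\sigma+hr+2)^2\le18r^2(b+h^2).
$$

Each copy of $Z$ averages enough such vectors to have variance at most $a^2/36$. The robust estimate therefore costs $O(\Lambda^3h^2)$ if $\kappa=1/2$, and $O(\Lambda^3(b+h^2))$ if $\kappa=1$.

**Error and cost.** There is one robust estimate per index. Each uses fresh samples, so it fails with conditional probability at most $e^{-\Lambda}$. Passing from $i$ to $i-h$ deletes one nonzero binary digit of $i$. Hence $v_i$ is a sum of at most $\Lambda$ estimates whose targets telescope to $G_\lambda(z_i)$. If none fails, then $\|v_i-G_\lambda(z_i)\|\le r$, and the bias adds at most $1$.

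At most $1+n/P$ indices are of the first kind, and at most $n/h$ indices of the second kind have a given $h$. Summing over the powers of two $h<P$ gives

$$
O\big(\Lambda^3[S+b+n\sqrt{S+b}\,]\big)
$$

queries, plus $O(\Lambda^3nb)$ if $\kappa=1$. Since $\sqrt b\le1+b$, this is the stated bound in both cases. ∎

### A.2 Proof of Lemma 2

Suppose $\mathcal P(x_k)>10$. By (2), some unit vector $u$ has $\langle\nabla f_m(x_k),u\rangle\le-10$ for all $m$. By (4), this $u$ is feasible for (5). Moreover,

$$
\langle\nabla f_m(x_k),u\rangle+\pi_{k,m}(u)=\max\big\{\langle\nabla f_m(x_k),u\rangle,\ \langle\nabla f_m(x_k)-y_{k,m},u\rangle-3R-10\big\}\le-10 .
$$

Averaging with weights $\lambda$ and using (4) shows that the value of (5) is at most $-8$. This proves the first claim.

If the value is at most $-8$, smoothness and (4) give

$$
\sum_m\lambda_mc_{k,m}\le\langle\nabla F(x_k)\lambda,u_k\rangle+\tfrac12+\sum_m\lambda_m\pi_{k,m}(u_k)\le-8+2+\tfrac12\le-5 .
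$$

Finally, feasibility gives $\langle y_{k,m},u_k\rangle\le3R$, so

$$
\langle y_{k,m},u_k\rangle+\pi_{k,m}(u_k)=\max\{\langle y_{k,m},u_k\rangle,-3R-10\}\in[-3R-10,\,3R].
$$

Replacing $y_{k,m}$ by $\nabla f_m(x)$ changes the inner product by at most $3R$. Since $R\ge1$, both remaining bounds follow. ∎

### A.3 Proof of Lemma 3

Let $W_{n,m}=\prod_{i\le n}\psi(\hat c_{i,m}/V)$, so that $\lambda_{n+1}$ is proportional to $W_n$. The hypotheses give

$$
\mathbb E\big[\psi(\pm\hat c_{i,m}/V)\mid\mathcal G_i\big]\le1+(\pm\bar c_{i,m}+3/2)/V .
$$

Also $1/\psi(t)\le\psi(-t)$, because $\psi(t)\psi(-t)=1+t^4/4$. Together with $1+t\le e^t$, these facts show that

$$
X_n=\Big(\sum_mW_{n,m}\Big)\exp\Big(-\frac1V\sum_{i\le n}\big(\langle\lambda_i,\bar c_i\rangle+\tfrac32\big)\Big),\qquad
X_{n,m}=\frac1{W_{n,m}}\exp\Big(\frac1V\sum_{i\le n}\big(\bar c_{i,m}-\tfrac32\big)\Big)
$$

are nonnegative supermartingales, with initial values $M$ and $1$. By Ville's maximal inequality, all $M+1$ of them stay below $e^{\Lambda/2}$ with probability at least $1-2Me^{-\Lambda/2}$. On this event,

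$$
\exp\Big(\frac1V\sum_{i\le n}\big(\bar c_{i,m}-\langle\lambda_i,\bar c_i\rangle-3\big)\Big)\le X_nX_{n,m}\le e^\Lambda .
$$

Taking logarithms proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Recall that $\Delta\ge100$ and $\Lambda=\lceil2\ln(9M\Delta/\delta)\rceil\ge15$. Every tracker receives at most $\max\{120\Lambda,\Delta\}\le2^{\Lambda-1}$ points, so Lemma 1 applies.

If the trackers are accurate, then (4) holds throughout every phase. Indeed, a point within distance $1$ of $x_k$ is within $R$ of the last point given to the coarse trackers. The coarse error there is at most $(R+1)+R\le3R$.

**The weight estimates.** Fix a phase. Let $\mathcal G_i$ contain everything before step 3 of round $i$, and let $\bar c_{i,m}$ be the average of the $Q$ charges $c_{k,m}$ in that round. By the fundamental theorem of calculus,

$$
\mathbb E\big[\langle\nabla f_m(\tilde x),u_j\rangle+\pi_{j,m}(u_j)\mid\mathcal G_i\big]=\bar c_{i,m}.
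$$

So $\hat c_{i,m}$ has conditional bias at most $1$. Given $j$ and $\tilde x$, its variance is at most $R^2$. If the trackers have been accurate, Lemma 2 gives

$$
\mathbb E[\hat c_{i,m}^2\mid\mathcal G_i]\le(16R+1)^2+R^2\le V .
$$

For the analysis, set $\bar c_i=\hat c_i=0$ once a tracker has failed or the algorithm has returned. That event is $\mathcal G_i$-measurable, so Lemma 3 applies.

**The good event.** Phase $H$ has at most $3V\Lambda Q\le900\Lambda H$ steps. Hence there are at most $120\Lambda+3\Delta$ steps in total, and at most $\log_2\Delta$ phases. The probability that the conclusion of Lemma 1 or Lemma 3 ever fails is at most

$$
(M+1)(120\Lambda+3\Delta)e^{-\Lambda}+2M\Delta e^{-\Lambda/2}\le9M\Delta e^{-\Lambda/2}\le\delta .
$$

Assume from now on that neither fails.

**Warm-up.** Each gradient estimate has error at most $2$. If $\|d_k\|\le8$, then $\mathcal P(x_k)\le10$. Otherwise, by (2) and smoothness, every objective has directional derivative at most $-8+2+1=-5$ along the whole step. Thus $f_m(x_k)\le f_m(x_0)-5k$. A completed warm-up leaves every objective at least $600\Lambda$ below its initial value.

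**Phases.** Put $s=600\Lambda H$. We show by induction that phase $H$ starts with every objective at least $s$ below its initial value. The warm-up gives the case $H=1$.

Since $H/(2R^2)\le Q\le H/R^2$, we have $s/4\le V\Lambda Q\le s/2$. Lemma 2 gives $\langle\lambda_i,\bar c_i\rangle\le-5$. Charges dominate true changes, so by Lemma 3 the change in any objective over the first $n$ rounds is at most

$$
Q(-2n+V\Lambda). \tag{7}
$$

For $n=3V\Lambda$ this equals $-5V\Lambda Q\le-s$, which completes the induction.

For every $n$, (7) is at most $s/2$. Within a round, Lemma 2 limits the rise of any objective to $6RQ\le6H\le s/100$. Every iterate of the phase has index $k\le120\Lambda+3s\le3.2s$. Therefore

$$
f_m(x_k)-f_m(x_0)\le-0.49s\le-k/7 .
$$

One unit of function value is $\epsilon^2/(100L)$ in the original units, so this is the stated decrease.

If the warm-up and all phases finished, every objective would have fallen by more than $\Delta$, contradicting Assumption 1. So one of the stopping tests succeeds, and the returned point is an $\epsilon$-solution.

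**Query count.** The warm-up costs $O(\Lambda^4M(1+\sigma^2))$. In a phase we have $Q\ge R$, so each coarse tracker receives at most $2Q/R$ points. By Lemma 1, one round, including step 3, costs $O(\Lambda^3)$ times

$$
M+\sigma^2+Q(\sqrt M+\sigma^{2\kappa})+\frac{M\sigma^2}{R^2}+\frac{MQ}{R}\big(1+(\sigma/R)^{2\kappa}\big).
$$

There are $900\Lambda R^2$ rounds. Using $R^2Q\le H$, $R^3\le H$ and $R^2\le M$, the phase costs $O(\Lambda^4)$ times

$$
M\sigma^2+H(\sqrt M+\sigma^{2\kappa})+\frac{MH}R+\frac{MH}R\Big(\frac\sigma R\Big)^{2\kappa}.
$$

The choice of $R$ gives $MH/R\le2\sqrt MH+2MH^{2/3}$. For the last term there are two cases.

- If $\sqrt M\le H^{1/3}$, then $R^{1+2\kappa}\ge R^2\ge M/4$, so the term is at most $4H\sigma^{2\kappa}$.
- Otherwise $H\le8R^3$. Since $(\sigma/R)^{2\kappa}\le1+\sigma^2/R^2$, the term is at most $MH/R+8M\sigma^2$.

The phase therefore costs $O\big(\Lambda^4[\sigma^{2\kappa}H+M\sigma^2+\sqrt MH+MH^{2/3}]\big)$. There are at most $\Lambda$ phases, each with $H\le T$, and $\sigma^2\le100B$. The total is $O(\Lambda^5\mathsf N)$. ∎

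## Appendix C. Proof of Theorem 2

For the lower bounds we rescale so that $L=\epsilon=1$ and $x_0=0$. Then $\Delta=T$ and $B=1+\sigma^2$. It suffices to prove each term of (3) separately.

Put $\tau=T/3$. Define $\phi:\mathbb R\to\mathbb R$ by $\phi(0)=0$ and

$$
\phi'(t)=\begin{cases}-2,&t\le\tau,\\ -2+(t-\tau)/2,&\tau\le t\le\tau+4,\\ 0,&t\ge\tau+4.\end{cases}
$$

Then $\phi'$ is $\frac12$-Lipschitz, and $\phi\ge-2\tau-4\ge-T$ for $T\ge12$. Given a width $\omega$, the $j$-th *cell* is $[(j-1)\omega,j\omega]$. Let $h_j$ be the symmetric tent function of height $1$ supported on that cell.

### C.1 The term $MB$

**Lemma 4.** *Suppose no output is correct for both of two instances. Suppose their oracles have the same law except on certain marked queries. On a marked query, both replies are the same randomized function of a Gaussian variable with variance $\sigma^2$, whose mean differs between the instances by at most $4$. An algorithm that succeeds on both with probability at least $2/3$ makes at least $B/39$ marked queries in expectation on the first.*

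*Proof.* Let $\nu$ be this expectation. The two output distributions have total variation distance at least $1/3$. Coupling the runs until the first marked query bounds this distance by $\nu$. If $\sigma>0$, the chain rule bounds their relative entropy by $8\nu/\sigma^2$, so Pinsker's inequality bounds the distance by $2\sqrt\nu/\sigma$. Hence $\nu\ge\max\{1/3,\sigma^2/36\}\ge B/39$. ∎

Take $d=1$ and $g_m(t,\xi)=f_m'(t)+\sigma\xi$ with $\xi$ standard Gaussian. In the base instance every objective is $\phi$. In instance $m$, objective $m$ is changed to $\phi(t)+4t$. All these instances satisfy Assumptions 1–3.

A solution of the base instance has $t>\tau$. A solution of instance $m$ has $t\le0$, because its $m$-th objective is strictly increasing. Mark the queries to objective $m$, apply Lemma 4, and sum over $m$. This gives $N\ge MB/39$.

### C.2 The term $MT^{2/3}$

Let $n=\lfloor M/2\rfloor$, and divide $[0,\tau]$ into $J$ cells of width $\omega=\tau/J$. Given $s_{ij}\in\{-1,0,1\}$, define $b_i$ by $b_i(0)=0$ and $b_i'=\frac\omega4\sum_js_{ij}h_j$. On $\mathbb R\times\mathbb R^n$ use the objectives

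$$
f_{i,\pm}(t,z)=\phi(t)\pm\big(b_i(t)-Az_i\big),\qquad A=\omega\sqrt n .
$$

If $M$ is odd, add $\phi(t)$ as a further objective. The gradients are $1$-Lipschitz and the average objective is $\phi$. With the exact oracle, Assumptions 1–3 hold.

Let $(t,z)$ be a solution, let $\lambda$ attain $\mathcal P(t,z)$, and put $\mu_i=\lambda_{i,+}-\lambda_{i,-}$. The $z$-component of the combined gradient gives $A\|\mu\|\le1$. Hence $|\sum_i\mu_ib_i'(t)|\le1/4$. The $t$-component now gives $|\phi'(t)|\le5/4$, so $t>\tau$. The conditions $f_{i,\pm}(t,z)\le0$ then imply

$$
\Big|\frac{\omega^2}8\sum_js_{ij}-Az_i\Big|\le T\qquad\text{for every } i. \tag{8}
$$

Thus a solution approximates all $n$ integrals $\int_0^\tau b_i'$.

Draw the $s_{ij}$ independently and uniformly from $\{\pm1\}$. A query can be answered by revealing at most two signs. If $N\le nJ/4$, some row $i$ has at least $J/2$ unrevealed signs at the end. Given the transcript, these remain independent and uniform.

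By (8), their sum must lie in a prescribed interval of length $16T/\omega^2=144J^2/T$. Its possible values are spaced by $2$, and each has probability at most $\sqrt{2/J}$. The success probability is therefore at most

$$
\big(72J^2/T+1\big)\sqrt{2/J}.
$$

For $J=\lfloor(T/400)^{2/3}\rfloor\ge32$ this is below $2/3$. Hence $N>nJ/4=\Omega(MT^{2/3})$.

### C.3 The terms $B^\kappa T$ and $\sqrt M\,T$

Fix integers $n,J\ge1$ and a large multiple $D$ of $n$. Split the coordinates of $\mathbb R^D$ into $n$ equal groups. For $j\le J$ and $i\le n$, let $q_{j,i}$ be supported on group $i$, with independent uniform entries $\pm\sqrt{n/D}$. Put $q_j=n^{-1/2}\sum_iq_{j,i}$. All these vectors have unit norm.

For $x=(x^1,\dots,x^J)\in(\mathbb R^D)^J$, set

$$
\rho_j=\frac{x^j}{\sqrt{1+\|x^j\|^2}},\qquad t_j=\langle q_j,\rho_j\rangle,\qquad t_0=1 .
$$

Fix a nondecreasing $C^\infty$ function $\Psi$ that is $0$ on $(-\infty,3/8]$ and $1$ on $[1/2,\infty)$. Define

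$$
U(x)=\frac{\|x\|^2}8-\sum_{j=1}^J\Psi(t_{j-1})(1+t_j),\qquad 
\Theta_j(x)=1-\Psi\Big(\sum_{l\ge j}\Psi(t_l+\tfrac18)^2\Big),
$$

$$
U_i(x)=U(x)-\sum_{j=1}^J\Theta_j(x)\,\Psi(t_{j-1})\,\langle\sqrt n\,q_{j,i}-q_j,\rho_j\rangle. \tag{9}
$$

Then $U=\frac1n\sum_iU_i$ and $U(0)-\inf U\le2J$.

**Lemma 5.** *There is an absolute constant $K$ such that the following hold.*

*(i) Everywhere, $\|\nabla^2U\|\le K$, $\ \|\nabla^2U_i\|\le K\sqrt n$ and $\|\nabla U_i-\nabla U\|\le K\sqrt{n-1}$.*

*(ii) If $t_J<1/2$, then $\|\nabla U(x)\|\ge1/8$.*

*(iii) Suppose an algorithm makes fewer than $nJ/64$ queries, each returning the value and gradient of a chosen $U_i$ at two points. If $D$ is large enough in terms of $n$ and $J$, its output has $t_J\le1/4$ with probability at least $1/2$.*

*Proof of (i).* The first two derivatives of $x^j\mapsto\rho_j$ are bounded independently of $D$. Each summand of $U$ involves two adjacent blocks, so summing separately over even and odd $j$ bounds $\nabla^2U$.

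The inner sum $\Sigma$ in $\Theta_j$ has a bounded block-diagonal Hessian, and $\|\nabla\Sigma\|^2=O(\Sigma)$. Since $\Psi$ is constant beyond $1/2$, the first two derivatives of $\Theta_j$ are bounded by absolute constants.

At a given $x$, let $p\le J$ be the largest index with $t_{p-1}>3/8$. For $j<p$, $\Theta_j$ vanishes near $x$. For $j>p$, $\Psi(t_{j-1})$ vanishes at $x$ together with its derivatives. So only the $p$-th term of the sum in (9) contributes at $x$. Since $\|\sqrt n\,q_{p,i}-q_p\|^2=n-1$, the other two bounds follow.

*Proof of (ii).* Let $j$ be the first index with $t_j<1/2$, and abbreviate $t=t_j$, $\rho=\rho_j$, $q=q_j$ and $r=\sqrt{1+\|x^j\|^2}$. The Jacobian of $\rho$ is $(I-\rho\rho^\top)/r$. Since $\Psi(t_{j-1})=1$, the $j$-th block of $\nabla U$ is

$$
w=b\rho-a(q-t\rho),\qquad b=\frac r4,\qquad a=\frac{1+\Psi'(t)(1+t_{j+1})}r,
$$

where the $\Psi'$ term is absent if $j=J$. Thus $b\ge1/4$, $ab\ge1/4$ and $-\langle w,q\rangle=a(1-t^2)-bt$. There are three cases.

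- If $t\le-1/2$, then $-\langle w,q\rangle\ge b/2\ge1/8$.
- If $|t|<1/2$ and $a\ge b$, then $a\ge1/2$ and $-\langle w,q\rangle\ge a/4\ge1/8$.
- If $|t|<1/2$ and $a<b$, then $b>1/2$, so $r>2$ and $\|\rho\|^2>3/4$. Hence $\langle w,\rho\rangle=b\|\rho\|^2-at(1-\|\rho\|^2)\ge5b/8>1/8$.

In each case $\|w\|\ge1/8$.

*Proof of (iii).* Call $x$ *$p$-shallow* if $t_l\le1/4$ for all $l\ge p$. At such a point, $\Psi(t_l)$ and $\Psi(t_l+\frac18)$ vanish with their derivatives for all $l\ge p$, and $\Theta_p=1$ nearby. The $p$-th terms of $U$ and of (9) combine to

$$
-\Psi(t_{p-1})\big(1+\sqrt n\,\langle q_{p,i},\rho_p\rangle\big).
$$

So at $p$-shallow points, $U_i$ and $\nabla U_i$ are given by formulas involving only $q_{p,i}$ and the vectors $q_{l,i'}$ with $l<p$.

Let $k=\lceil n/64\rceil$. Count the output as a final query, and divide the queries into at most $J$ stages of $k$ queries each. Consider a simulated run that answers the queries of stage $p$ by the $p$-shallow formulas.

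Take a query in stage $p$. Condition on the algorithm's random bits, on all $q_{l,i}$ with $l<p$, and on the at most $k-1$ vectors $q_{p,i}$ already used. The query points are then fixed, and all other signs remain independent and uniform. For $l\ge p$, the known vectors contribute at most $\sqrt{(k-1)/n}\le1/8$ to $t_l$. The remainder is a Rademacher sum whose squared coefficients total at most $1/D$. It exceeds $1/8$ with probability at most $e^{-D/128}$.

By a union bound, with probability at least $1-2kJ^2e^{-D/128}\ge1/2$, the points queried in each stage $p$ are all $p$-shallow. On this event the simulated run is the true run, and its output has $t_J\le1/4$. ∎

For $\ell\ge K$, replace $U(x)$ by $81\ell\,U(x/(9\ell))$, and rescale the $U_i$ in the same way. This multiplies gradients by $9$ and Hessians by $1/\ell$. Choose $J=\lfloor T/(162\ell)\rfloor$, so that $U(0)-\inf U\le T$. If $J\ge1$, Lemma 5 shows that finding a point with $\|\nabla U\|<9/8$ with probability $2/3$ takes at least $nJ/64=\Omega(nT/\ell)$ queries.

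**The term $B^\kappa T$.** Let every objective be $U$, and let the oracle return $\nabla U_i$ for a uniformly random $i$. Take $n=1+\lfloor\sigma^2/(81K^2)\rfloor=\Theta(B)$, so that the variance is at most $\sigma^2$. Take $\ell=K$ if $\kappa=1$. Take $\ell=K\sqrt n$ if $\kappa=1/2$, which ensures Assumption 3. This gives $N=\Omega(B^\kappa T)$ when $J\ge1$.

For large $T_0$, the case $J=0$ occurs only if $\kappa=1/2$ and $T=O(\sqrt B)$. Then $B^\kappa T=O(B)$, and Section C.1 suffices.

**The term $\sqrt M\,T$.** Take $n=M$, $\ell=K\sqrt M$ and the exact oracle for

$$
f_m(x,z)=U_m(x)+A\Big(z_m-\frac1M\sum_lz_l\Big),\qquad z\in\mathbb R^M .
$$

The average objective is $U$, so Assumptions 1–3 hold. Suppose $\|\nabla F(x,z)\lambda\|\le1$. The $z$-component gives $\|\lambda-\mathbf 1/M\|\le1/A$. The $x$-component equals

$$
\nabla U(x)+\sum_m(\lambda_m-1/M)\big(\nabla U_m(x)-\nabla U(x)\big).
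$$

By Lemma 5(i), the sum has norm at most $9KM/A$, which is below $1/8$ for $A=73KM$. Hence $\|\nabla U(x)\|<9/8$, and $N=\Omega(\sqrt M\,T)$ when $J\ge1$.

If $J=0$, then $T=O(\sqrt M)$, so $\sqrt M\,T=O(MT^{2/3})$ and Section C.2 suffices. This completes the proof of Theorem 2. ∎

## Appendix D. Proof of Theorem 3

**Upper bounds.** For (a), use the units of Appendix B and run the warm-up for up to $\lfloor\Delta\rfloor$ iterations, with $\delta=1/3$. The trackers are all accurate with probability at least $1-M\Delta e^{-\Lambda}\ge2/3$. Every objective then has directional derivative at most $-5$ along every step. So the procedure stops after at most $\Delta/5$ steps, and the polygon through its iterates is a monotone path. Lemma 1 bounds the cost by $O(\Lambda^3M(B+B^\kappa T))$. For (b), use MGDA as in Section 2.2.

**Lower bound for (a).** Use the units of Appendix C. The endpoint of a monotone path is an $\epsilon$-solution, so Section C.1 gives $\Omega(MB)$.

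Let $\omega=12$ if $\kappa=1$, and $\omega=12+4\sigma$ if $\kappa=1/2$. Put $J=\lfloor\tau/\omega\rfloor$. If $J=0$, then $B^\kappa T=O(B)$ and we are done. Otherwise take $d=1$ and

$$
g_m(t,\xi)=f_m'(t)+\sigma\sum_{j\le J}\xi_jh_j(t),
$$

with independent standard Gaussians $\xi_j$. In the base instance every objective is $\phi$. In instance $(m,j)$, the derivative of objective $m$ is changed to $\phi'+3h_j$.

All these derivatives are $\frac12$-Lipschitz, and the variance is at most $\sigma^2$. Some objective always equals $\phi$, so Assumption 1 holds. The map $t\mapsto(h_j(t))_j$ is $(2/\omega)$-Lipschitz, so Assumption 3 holds when $\kappa=1/2$.

In the base instance, a monotone path must end beyond $\tau$. In instance $(m,j)$ it cannot, because $f_m$ is strictly increasing near the middle of cell $j$. Mark the queries to objective $m$ that have a point in the interior of cell $j$. Each query is marked for at most two pairs $(m,j)$. Summing Lemma 4 over all pairs gives

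$$
N\ge\frac{MJB}{78}=\Omega(MB^\kappa T).
$$

**Lower bound for (b).** Use the instances of Section C.2 with $J=\lfloor\tau/49\rfloor$, so that $\omega\ge49$. Run the deterministic algorithm on the instance with all $s_{ij}=0$. If it makes at most $nJ/4$ queries, some row $i$ has at least $J/2$ unrevealed entries.

Setting all of these to $+1$, or all to $-1$, leaves the run unchanged. The two resulting values of $\frac{\omega^2}8\sum_js_{ij}$ differ by at least

$$
J\omega^2/8=\tau\omega/8>2T .
$$

The common output therefore violates (8) on one of the two instances. So more than $nJ/4=\Omega(MT)$ queries are needed. ∎
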